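# Minimax-Optimal Sparse Regression by Asynchronous Coordinate Descent That Loses Most of Its Writes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast coordinate descent solvers maintain a shared auxiliary vector, and their fastest parallel versions update it without atomic operations. Some writes are then lost for good. Existing theory shows that such a *wild* solver solves a perturbed problem, and bounds the perturbation when losses are rare and the objective is smooth and strongly convex. It does not determine the statistical value of the output. We show that for sparse linear regression, losing any fixed fraction $\theta<1$ of the writes costs only a constant factor in estimation error, provided the signal-to-noise ratio is bounded. Under independent losses, the unmodified wild Lasso solver attains the usual Lasso rate once its output is multiplied by $1-\theta$. Our main result needs no probabilistic model of the losses. An adaptive scheduler that cannot see data values may run up to one thread per variable and destroy any fraction up to $\theta$ of every update. On correlated random designs, a simple variant of the solver, followed by a small least-squares refit, still attains the minimax rate in logarithmically many sweeps.

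## 1 Introduction

Coordinate descent is efficient on linear models because it stores the vector $r=Qz$ of fitted values along with the parameters $z$. A coordinate update then touches one column of the data matrix $Q$. In a parallel implementation all threads write to $r$. Atomic additions keep $r$ correct but are slow. Plain additions are faster, but one thread can overwrite the work of another.

Yu, Hsieh and Dhillon [15] call this scheme AUX-PCD and give a backward error analysis of its non-atomic, or wild, version. They show that the limit solves a problem whose fitted values are shifted by an error vector. They bound the norm of that vector for smooth, strongly convex objectives and a small loss probability $\theta$. Their experiments, however, concern $\ell_1$-regularized problems, which these assumptions exclude.

The underlying question is whether a model trained with wild updates is as good as one trained correctly. A bound on the norm of the perturbation cannot settle this, because at a fixed loss rate that norm does not decrease with the sample size (Section 5.1). We study its direction. Lost writes have two effects. They make the effective steps shorter than the recorded ones, which can be repaired afterwards. They also leave a large remainder in $r$, but that remainder is almost orthogonal to every column of $Q$.

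Consider $m$ samples, $n$ variables and an $s$-sparse signal. Our contributions are as follows.

- **Every loss rate is admissible.** In the independent-loss model of [15], we identify the perturbed problem and bound the perturbation for all $\theta<1$. The objective need not be smooth or strongly convex (Theorem 1).
- **The unmodified wild Lasso has the optimal rate.** After one scalar rescaling, lost writes act like extra label noise, and the error is of order $\sqrt{s\log n/m}$ (Theorem 2).
- **Independence of the losses is unnecessary.** Under adaptively chosen races, with loss fractions varying arbitrarily in $[0,\theta]$, a variant of the solver attains the minimax rate after $O(n\log m)$ updates on up to $n$ threads (Theorem 3). Restarts extend this to every signal-to-noise ratio (Corollary 4).

## 2 Related Work

**Asynchronous coordinate descent without losses.** Shotgun [4] allows about $n/\|Q\|^2$ parallel updates for unit-norm columns. Liu and Wright [9] analyze inconsistent reads, and Cheung, Cole and Tao [5] obtain the tight worst-case delay for linear speedup, which is at most of order $\sqrt n$. In these works every write eventually takes effect.

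**Lost writes.** The perturbed-problem viewpoint originates with PASSCoDe [8] and is developed in [15], the closest work to ours. Tran et al. [13] periodically resynchronize the shared vector. Zhao and Li [17] allow overwrites in a variance-reduced gradient method. There a lost write affects the iterate itself, so no permanent inconsistency arises. Needell and Woolf [10] identify overwrites as an obstacle to asynchronous sparse recovery. They propose sharing support information and leave the theory open. We know of no earlier statistical rate for coordinate descent with permanently lost writes.

**Optimization to statistical accuracy.** Fast convergence to statistical precision is known for gradient methods [1], homotopy methods [14], pathwise coordinate descent [18] and a recent feature-distributed Lasso method [19]. None of these treats lost writes.

**Ideas we borrow.** Our rounds follow the partial asynchronism of [2]. Keeping iterates sparse with a geometrically decreasing threshold follows [14]. Algorithm 2 is an asynchronous relative of stagewise orthogonal matching pursuit [6]. Counting selected variables by the magnitudes of the true coefficients is in the spirit of Zhang [16]. The last step of Theorem 2 is the standard Lasso argument [3].

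## 3 Wild Coordinate Descent with Auxiliary Variables

### 3.1 Problems

Let $Q\in\mathbb R^{m\times n}$ have columns $q_i$. The family studied in [15] is
$$F(z)=\sum_{i=1}^n f_i(z_i)+D(Qz),\qquad D(r)=\sum_{k=1}^m d_k(r_k).\tag{1}$$
The Lasso has $f_i=\lambda|\cdot|$ and the *squared loss* $D(r)=\frac12\|r-y\|^2$. For statistical statements we assume
$$y=Q\beta+w,\qquad S=\operatorname{supp}\beta,\qquad |S|\le s\le n.\tag{2}$$
The data are divided by $\sqrt m$, so columns have norm about one and each $w_k$ has size about $\sigma/\sqrt m$. Put
$$\Lambda=1+\log(n/s),\qquad \varepsilon=\sqrt{s\Lambda/m},\qquad p=1-\theta .$$
For well-conditioned designs and Gaussian noise, the minimax Euclidean error for estimating $\beta$ has order $\sigma\varepsilon$ [11].

We write $\|\cdot\|$ for Euclidean and operator norms, $|\cdot|$ for entrywise absolute values, and $\circ$ for entrywise products.

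### 3.2 Algorithms

Both algorithms start from $z=0$ and $r=0$. A thread reads $r$ one cell at a time, and we call the result $\hat r$. All additions to $r$ are non-atomic.

**Algorithm 1: wild AUX-PCD [15].** Each thread repeats:

1. Draw $i$ uniformly and read $\hat r$.
2. Compute $\delta=\arg\min_u\, f_i(z_i+u)+D(\hat r+uq_i)$.
3. Set $z_i\leftarrow z_i+\delta$ and $r\leftarrow r+\delta q_i$.

If the loss rate varies, $z$ is no longer proportional to the model that $r$ represents. Shrinking $z_i$ toward zero then pulls that model toward the wrong point. Our second algorithm therefore uses $\lambda$ only to decide whether a coordinate may leave zero.

**Algorithm 2: wild selection with refitting.** Each coordinate belongs to one thread. A shared threshold starts at $\lambda_0$. From time to time one designated thread multiplies it by $\eta<1$, and the run ends at the $T$-th such change. Each thread repeats, for its own coordinates $i$:

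1. Read $\hat r$ and compute $g=q_i^\top(\hat r-y)$.
2. Read $\lambda$. If $|g|>\lambda$, mark $i$ as *active* permanently.
3. If $i$ is active, put $\delta=-\gamma g$, and set $z_i\leftarrow z_i+\delta$ and $r\leftarrow r+\delta q_i$.

The output $\hat\beta$ is the least-squares fit of $y$ on the final active set $A$.

The parallel phase uses no locks, barriers or atomic additions, and it never recomputes $r$. We will show that the refit is a well-conditioned problem on $O(s)$ columns.

## 4 Theoretical Analysis

### 4.1 Independent Losses

We first analyze Algorithm 1 in the loss model of [15]. Update $j$ uses coordinate $i(j)$ and step $\delta_j$, and
$$r^{j+1}=r^j+\delta_j\,b_j\circ q_{i(j)},$$
where $b_j$ has independent Bernoulli$(p)$ entries. The vector $\hat r^j$ is $r^j$ with an arbitrary subset of the writes of the previous $\tau$ updates omitted. The coordinate $i(j)$ and the mask $b_j$ are independent of each other and of the past, which includes $\hat r^j$. We assume:

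- The columns satisfy $\|q_i\|=1$, and each $f_i\ge0$ is closed, convex and finite at $0$.
- Each $d_k\ge0$ is convex with an $L$-Lipschitz derivative.
- The one-variable problems in Step 2 are $\mu$-strongly convex, with $0<\mu\le L$. For the Lasso, $\mu=L=1$.
- The delay satisfies $\tau\le n\mu^2/(16L^2\sqrt{\rho_1\rho_2})$, where $\rho_2=\||Q|\|^2$. We take $\rho_1=\|Q\|^2$ for the squared loss and $\rho_1=\rho_2$ otherwise.

**Theorem 1.** *For every $\theta\in[0,1)$, the vectors $\xi^j=r^j-pQz^j$ converge almost surely to a vector $\xi$ with $\mathbb E\|\xi\|^2\le8\theta F(0)/\mu$. Almost surely, every limit point of $z^j$ minimizes*
$$\sum_i f_i(z_i)+\frac1p\,D(pQz+\xi).\tag{3}$$

The proof is in Appendix A. For the Lasso, substituting $x=pz$ turns (3) into a Lasso with the same $\lambda$ and response $y-\xi$. The quantity that matters is then $\|Q^\top\xi\|_\infty$.

**Theorem 2.** *Run Algorithm 1 on a Lasso problem with fixed data, $\lambda>0$ and $Q_{ki}^2\le K/m$ for all $k,i$. The iterates are almost surely bounded. Let $\alpha\in(0,\frac12)$ and $t=\log(2n/\alpha)$. With probability at least $1-2\alpha$,*
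$$\|Q^\top\xi\|_\infty\le\zeta:=\frac{3\|y\|}{\sqrt\alpha}\left(\sqrt{\frac{\theta Kt}{m}}+\frac{Kt}{m\sqrt p}\right).\tag{4}$$
*Suppose also that (2) holds, that $\|Qh\|^2\ge\kappa\|h\|^2$ whenever $\|h_{S^c}\|_1\le3\|h_S\|_1$, and that $\lambda\ge2(\|Q^\top w\|_\infty+\zeta)$. On the same event, every limit point $\bar z$ satisfies*
$$\|p\bar z-\beta\|\le\frac{3\lambda\sqrt s}{\kappa},\qquad \|Q(\hat c\bar z-\beta)\|\le8\lambda\sqrt{\frac s\kappa},$$
*where $\hat c$ minimizes $F(c\bar z)$ over $c\ge0$.*

The proof is in Appendix B. For sub-Gaussian noise and fixed $K,\kappa,\alpha$, the leading term of the error is
$$\big(\sigma+\sqrt\theta\,\|y\|\big)\sqrt{s\log n/m}.$$
This is the Lasso rate with the noise variance increased by order $\theta\|y\|^2$. The line search for $\hat c$ needs no knowledge of $\theta$. Some rescaling is essential, since the theorem also gives $\|\bar z-\beta\|\ge(\theta\|\beta\|-3\lambda\sqrt s/\kappa)/p$.

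### 4.2 Arbitrary Races

Real losses need not be independent or occur at a steady rate. We now let an adversary choose them, and rely on the randomness of the sample.

**Data.** The rows of $\sqrt m\,Q$ are $(\Sigma^{1/2}a_k)^\top$, and $w_k=\sigma\tilde w_k/\sqrt m$. All entries of the $a_k$ and all $\tilde w_k$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K_0$. We assume
$$\Sigma_{ii}=1,\qquad \Sigma\succeq\kappa I,\qquad \||\Sigma|\|\le\rho .$$
Thus $\kappa\le1\le\rho$. Examples include $\Sigma_{ii'}=c^{|i-i'|}$ for any fixed $|c|<1$. No incoherence or minimum signal strength is required.

**Scheduler.** The scheduler chooses each thread's next coordinate, interleaves all single-cell reads and writes, and decides when $\lambda$ is lowered. It may also discard any write to $r$. It is *value-oblivious*: its decisions are a fixed function of a random seed, independent of the data, and of the past memory operations (thread, address, and read or write). In particular, it can see which coordinates are active.

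Number the updates in the order in which they read $\lambda$. *Round $\ell$* consists of the updates that read $\lambda_\ell=\eta^\ell\lambda_0$. An update is *writing* if it executes the assignments in Step 3. Every stored value is an earlier stored value plus one increment, so update $j$ reads
$$\hat r^j=\sum_{t<j}\delta_t\,v_{jt}\circ q_{i(t)},\qquad v_{jt}\in\{0,1\}^m.\tag{5}$$
The vectors $v_{jt}$ are determined by the schedule. We put $v_{jt}=0$ if $t\ge j$ or $t$ is not writing. We impose two conditions.

- **(R1)** In each round, every coordinate is updated at least once and at most $B$ times.
- **(R2)** Each writing update $t$ has a mask $b_t\in\{0,1\}^m$, whose entries have mean $p_t\ge1-\theta$, such that $v_{jt}=b_t$ whenever $j$ is at least two rounds later than $t$.

So the fate of each write is eventually settled, and at most a fraction $\theta$ of each update is lost. The same cells may lose every time. There is no restriction on which writes from the current and previous rounds are visible.

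**Theorem 3.** *Let $\theta\in[0,1)$ and $R>0$. Run Algorithm 2 on any number of threads up to $n$, with*
$$\gamma=\frac{p}{48B\rho},\qquad \eta=1-\frac{\gamma p\kappa}{128},\qquad \lambda_0=\frac R{\sqrt s}.$$
*There is a constant $C$, depending only on $\kappa,\rho,B,K_0$ and a positive lower bound on $p$, with the following property. Suppose that*
$$\nu:=\eta^TR\ \ge\ C\nu_*,\qquad\text{where }\ \nu_*:=\varepsilon\sigma+(\sqrt\theta\,\varepsilon+\varepsilon^2)R.\tag{6}$$
*Fix any value-oblivious scheduler. With probability at least $1-e^{-s\Lambda}$, simultaneously for all $s$-sparse $\beta$ with $\|\beta\|\le R$, if the execution satisfies (R1) and (R2), then*
$$|A|\le Cs\qquad\text{and}\qquad\|\hat\beta-\beta\|\le C\nu .$$

The largest $T$ allowed by (6) is $O(\log m)$ and gives error $O(\nu_*)$. If no $T\ge0$ is allowed, the zero vector already has that error. When $R=O(\sigma)$, the error is $O(\sigma\varepsilon)$, which is the minimax rate even if 99% of every update is lost.

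The proof, in Appendix C, follows the *effective iterate* $\sum_t p_t\delta_te_{i(t)}$, which no thread knows. This vector approaches $\beta$ whatever the fractions $p_t$ are. It is supported on $A$, so the refit can match its accuracy. The rest of $r$ is nearly orthogonal to all sparse combinations of columns unless the scheduler learns much about the data. The scheduler learns only the times at which coordinates become active, and an induction shows that there are $O(s)$ of these.

Restarts remove the dependence on $R/\sigma$. Start from $\beta^{(0)}=0$. In pass $h$, run Algorithm 2 with sparsity $2s$ on the response $y-Q\beta^{(h-1)}$. Add its output to $\beta^{(h-1)}$, and keep the $s$ entries of largest magnitude to obtain $\beta^{(h)}$.

**Corollary 4.** *Let $2s\le n$ and $\|\beta\|\le R$, and let $\varepsilon$ be below a sufficiently small constant. Suppose each of $H$ passes has its own value-oblivious scheduler, fixed in advance, and satisfies (R1) and (R2). With the parameters of Appendix C.4 and probability at least $1-He^{-s\Lambda}$,*
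$$\|\beta^{(H)}-\beta\|\le C'\sigma\varepsilon+\big(C'(\sqrt\theta\,\varepsilon+\varepsilon^2)\big)^HR ,$$
*where $C'$ depends on the same quantities as $C$.*

## 5 Examples

### 5.1 Exact Backward and Forward Errors

In the model of Section 4.1, take least squares ($f_i=0$) with $\tau=0$. Let $Q$ have full column rank, let $P$ project onto its range, and suppose $P_{kk}=n/m$ for all $k$. Normalized Hadamard columns are an example. If $z^*$ is the least-squares solution, then
$$\mathbb E\|\xi\|^2=\frac{\theta\,\|Qz^*\|^2}{1+\theta-\theta n/m},\qquad \mathbb E\|Q(pz^\infty-z^*)\|^2=\frac nm\,\mathbb E\|\xi\|^2.\tag{7}$$

To see this, put $u^j=P(r^j-y)=Q(pz^j-z^*)+P\xi^j$. Then $\delta_j=-q_{i(j)}^\top u^j$, and averaging over the mask gives
$$\mathbb E\|u^{j+1}\|^2=\mathbb E\|u^j\|^2-p(1+\theta-\theta n/m)\,\mathbb E\delta_j^2.$$
Since $\mathbb E\delta_j^2=\mathbb E\|Q^\top u^j\|^2/n$, the left side tends to zero geometrically. Telescoping determines $\sum_j\mathbb E\delta_j^2$. The martingales $\xi^j$ and $P\xi^j$ have increments with second moments $p\theta\,\mathbb E\delta_j^2$ and $(n/m)p\theta\,\mathbb E\delta_j^2$, which gives (7).

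Thus the backward error stays of order $\sqrt\theta\,\|Qz^*\|$ as $m$ grows, while the forward error is smaller by the factor $\sqrt{n/m}$. With $s=n$, this matches the loss term of Theorem 2 up to the logarithm.

### 5.2 A Scheduler That Sees the Data

Value-obliviousness cannot be dropped from Theorem 3. Take Gaussian rows with $n=s=2$, $\Sigma=I$, $\sigma=0$, $\beta=(1,2/\pi)$ and $R=\sqrt2$. Discard the writes to cell $k$ exactly when $Q_{k1}Q_{k2}<0$, and make all other writes visible at once. For large $m$, (R2) holds with $\theta=0.6$.

Fix $T$ and let $m\to\infty$. While coordinate 2 is inactive, the two computed gradients are
$$g^{(1)}=z_1/2-1+o(1),\qquad g^{(2)}=(z_1-2)/\pi+o(1)=(2/\pi)g^{(1)}+o(1).$$
Coordinate 1 becomes active by round 1. Each of its writing updates multiplies $g^{(1)}$ by $1-\gamma/2+o(1)<\eta$. In round $\ell$ we therefore have $|g^{(2)}|\le(2/\pi)\eta^{\ell-1}+o(1)<\lambda_\ell$. Coordinate 2 never becomes active, and the error is at least $2/\pi$ however large $T$ is.

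## 6 Conclusions

Lost writes can move the auxiliary vector far from its correct value while preserving what is needed for rate-optimal sparse estimation. A scalar rescaling suffices under independent losses, and selection with refitting suffices under value-oblivious races. Our statistical results are limited to the squared loss. Theorem 3 also requires a densely stored random design, a modified update and conservative constants. Logistic loss, and sparse designs whose access patterns reveal the data, remain open.

## References

[1] A. Agarwal, S. Negahban and M. J. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.*, 2012.

[2] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[3] P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 2009.

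[4] J. K. Bradley, A. Kyrola, D. Bickson and C. Guestrin. Parallel coordinate descent for L1-regularized loss minimization. *ICML*, 2011.

[5] Y. K. Cheung, R. Cole and Y. Tao. Fully asynchronous stochastic coordinate descent: a tight lower bound on the parallelism achieving linear speedup. arXiv:1811.03254.

[6] D. L. Donoho, Y. Tsaig, I. Drori and J.-L. Starck. Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. *IEEE Trans. Inform. Theory*, 2012.

[7] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

[8] C.-J. Hsieh, H.-F. Yu and I. S. Dhillon. PASSCoDe: Parallel asynchronous stochastic dual co-ordinate descent. *ICML*, 2015.

[9] J. Liu and S. J. Wright. Asynchronous stochastic coordinate descent: parallelism and convergence properties. *SIAM J. Optim.*, 2015.

[10] D. Needell and T. Woolf. An asynchronous parallel approach to sparse recovery. arXiv:1701.03458.

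[11] G. Raskutti, M. J. Wainwright and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory*, 2011.

[12] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

[13] K. Tran, S. Hosseini, L. Xiao, T. Finley and M. Bilenko. Scaling up stochastic dual coordinate ascent. *KDD*, 2015.

[14] L. Xiao and T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.*, 2013.

[15] H.-F. Yu, C.-J. Hsieh and I. S. Dhillon. Parallel asynchronous stochastic coordinate descent with auxiliary variables. *AISTATS*, 2019.

[16] T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory*, 2011.

[17] S.-Y. Zhao and W.-J. Li. Fast asynchronous parallel stochastic gradient descent: a lock-free approach with convergence guarantee. *AAAI*, 2016.

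[18] T. Zhao, H. Liu and T. Zhang. Pathwise coordinate optimization for sparse learning: algorithm and theory. *Ann. Statist.*, 2018.

[19] Scalable estimation and inference for feature-distributed high-dimensional data. arXiv:2612.12417, 2026.

## Appendix A: Proof of Theorem 1

Let $\mathcal F_j$ denote the past, including $\hat r^j$. Let $d^j\in\mathbb R^n$ list the steps that the $n$ coordinates would take. Then $\delta_j=d^j_{i(j)}$ and $\mathbb E[\delta_j^2\mid\mathcal F_j]=\|d^j\|^2/n$.

**A potential.** Put $V_j=\sum_if_i(z_i^j)+D(r^j)/p$. Since $D$ is separable,
$$\mathbb E_b\,D(r+\delta\,b\circ q_i)-D(r)=p\,[D(r+\delta q_i)-D(r)].$$
The factor $p$ cancels in $V_j$. With $i=i(j)$,
$$\mathbb E_bV_{j+1}-V_j=f_i(z_i^j+\delta_j)-f_i(z_i^j)+D(r^j+\delta_jq_i)-D(r^j).$$
With $\hat r^j$ in place of $r^j$, the right side is at most $-\mu\delta_j^2/2$, by strong convexity. The replacement changes it by at most $L|\delta_j|X_j$, where $X_j=|q_i|^\top|r^j-\hat r^j|$. For the squared loss we may take $X_j=|q_i^\top(r^j-\hat r^j)|$. Hence
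$$\mathbb E_bV_{j+1}-V_j\le-\frac\mu4\delta_j^2+\frac{L^2}\mu X_j^2,\qquad \mathbb E[X_j^2\mid\mathcal F_j]\le\frac{\rho_1}n\|r^j-\hat r^j\|^2.\tag{8}$$

**Delays.** Entrywise, $|r^j-\hat r^j|\le\sum_{t=j-\tau}^{j-1}|\delta_t||q_{i(t)}|$. The $t$-th summand has conditional mean $|Q||d^t|/n$, whose squared norm is at most $(\rho_2/n)\mathbb E[\delta_t^2\mid\mathcal F_t]$. Split the sum into these means and orthogonal martingale differences. This gives
$$\mathbb E\|r^j-\hat r^j\|^2\le\Big(1+\sqrt{\tau\rho_2/n}\Big)^2\sum_{t=j-\tau}^{j-1}\mathbb E\delta_t^2.\tag{9}$$
Since $\rho_1\le\rho_2$ and $\mu\le L$, the delay assumption implies
$$\frac{\tau\rho_1}n\Big(1+\sqrt{\tau\rho_2/n}\Big)^2\le\Big(\frac\mu{4L}+\frac\mu{16L}\Big)^2\le\frac{\mu^2}{8L^2}.$$
Sum (8) over a finite horizon, use $V_j\ge0$ and $V_0\le F(0)/p$, and let the horizon grow. We obtain
$$\sum_j\mathbb E\delta_j^2\le\frac{8F(0)}{\mu p}.\tag{10}$$

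**The limit.** The process $\xi^j=\sum_{t<j}\delta_t(b_t-p\mathbf 1)\circ q_{i(t)}$ is a martingale with $\mathbb E\|\xi^j\|^2=p\theta\sum_{t<j}\mathbb E\delta_t^2$. By (10) it converges almost surely and in $L^2$, with the stated bound.

By (9) and (10), $d^j\to0$ and $r^j-\hat r^j\to0$ almost surely. For every $i$,
$$-q_i^\top\nabla D(\hat r^j+d_i^jq_i)\in\partial f_i(z_i^j+d_i^j).$$
Pass to the limit along a subsequence with $z^j\to\bar z$. The graph of $\partial f_i$ is closed, so $-q_i^\top\nabla D(pQ\bar z+\xi)\in\partial f_i(\bar z_i)$. These are the optimality conditions of (3). ∎

## Appendix B: Proof of Theorem 2

By (8)–(10), $V_j+(L^2/\mu)\,\mathbb E[\sum_{u\ge j}X_u^2\mid\mathcal F_j]$ is a nonnegative supermartingale. It dominates $\lambda\|z^j\|_1$, so the iterates are almost surely bounded.

**Correlations with $\xi$.** By (10) and Markov's inequality, $\sum_j\delta_j^2\le W:=4\|y\|^2/(p\alpha)$ with probability at least $1-\alpha$. Reveal the masks one cell at a time, and stop before the first update that would take this sum above $W$. This is a stopping time, because $\delta_j$ is known before $b_j$.

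For each $i$, the stopped martingale $q_i^\top\xi^j$ has increments at most $b=\sqrt W K/m$ in absolute value. Its total conditional variance is at most $v=p\theta WK/m$. By Freedman's inequality [7], its absolute value ever exceeds $\sqrt{2vt}+\frac23bt$ with probability at most $2e^{-t}$. A union bound over $i$ gives (4).

**Estimation.** By Theorem 1, $x=p\bar z$ is a Lasso solution for the response $Q\beta+w-\xi$. Also $\|Q^\top(w-\xi)\|_\infty\le\lambda/2$. Comparing its objective value with that of $\beta$ gives, for $h=x-\beta$,
$$\|Qh\|^2\le\lambda(3\|h_S\|_1-\|h_{S^c}\|_1).$$
So $h$ lies in the assumed cone, and $\kappa\|h\|^2\le\|Qh\|^2\le3\lambda\sqrt s\|h\|$. Therefore
$$\|h\|\le3\lambda\sqrt s/\kappa,\qquad\|Qh\|\le3\lambda\sqrt{s/\kappa},\qquad\|h\|_1\le12\lambda s/\kappa.$$

**Line search.** The same bounds hold for an exact Lasso solution $x^*$. Optimality of $x$ for the perturbed response gives
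$$F(x)-F(x^*)\le\xi^\top Q(x^*-x)\le12\lambda^2s/\kappa.$$
The function $c\mapsto F(c\bar z)$ is quadratic on $c\ge0$, so
$$\tfrac12\|Q(x-\hat c\bar z)\|^2\le F(x)-F(\hat c\bar z)\le12\lambda^2s/\kappa.$$
The last claim follows from $3+\sqrt{24}<8$. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 4

Fix the scheduler's seed. Let $g_j$ be the gradient computed by update $j$, and let $W_\ell$ be the set of writing updates in round $\ell$. Define
$$x^\ell=\sum_{u<\ell}\sum_{t\in W_u}p_t\delta_te_{i(t)},\qquad \Phi_\ell=\tfrac12(x^\ell-\beta)^\top\Sigma(x^\ell-\beta),\qquad U_\ell^2=\sum_{j\in W_\ell}g_j^2,$$
with $x^{-1}=0$ and $U_{-1}=0$. For $j$ in round $\ell$, put
$$\mathrm{err}_j=g_j-[\Sigma(x^\ell-\beta)]_{i(j)}.$$
A *prefix* is the execution cut off after some update. In a prefix, $A$, $W_\ell$ and $U_\ell$ refer only to the updates that it contains.

### C.1 A Deterministic Lemma

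**Lemma 5.** *There is a constant $N$, depending only on $\kappa,\rho,B$ and a lower bound on $p$, with the following property. Consider a prefix ending in round $\bar\ell$. Suppose that for each $\ell\le\bar\ell$ and each set $J$ of its round-$\ell$ updates with coordinates in $A\cup S$,*
$$\|\mathrm{err}_J\|\le\frac p{16}(U_\ell+U_{\ell-1})+\omega_\ell,\qquad\text{where }\ \sum_{\ell\le\bar\ell}\frac{\omega_\ell^2}{\lambda_\ell^2}\le s.\tag{11}$$
*Then*
$$|A|\le\sum_{\ell\le\bar\ell}\frac{U_\ell^2}{\lambda_\ell^2}\le Ns,\qquad \Phi_\ell\le Ns\lambda_\ell^2\quad(\ell\le\bar\ell).\tag{12}$$
*If round $\bar\ell$ is complete, the last bound also holds for $\ell=\bar\ell+1$.*

*Proof.* The first inequality in (12) holds because each activating update in round $\ell$ has $|g_j|>\lambda_\ell$.

**Descent.** In round $\ell$ the effective iterate moves by $-\gamma\sum_{j\in W_\ell}p_jg_je_{i(j)}$. This vector has squared norm at most $B\gamma^2U_\ell^2$. Since $p\le p_j\le1$ and $\|\Sigma\|\le\rho$,
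$$\begin{aligned}\Phi_{\ell+1}-\Phi_\ell&\le-\gamma pU_\ell^2+\gamma U_\ell\|\mathrm{err}_{W_\ell}\|+\tfrac12\rho B\gamma^2U_\ell^2\\&\le-\tfrac34\gamma pU_\ell^2+\tfrac1{32}\gamma pU_{\ell-1}^2+(2\gamma/p)\,\omega_\ell^2.\end{aligned}$$
The second line uses (11), the identity $\rho B\gamma=p/48$, and $U_\ell\omega_\ell\le pU_\ell^2/8+2\omega_\ell^2/p$. With $\Psi_\ell=\Phi_\ell+\frac14\gamma pU_{\ell-1}^2$, it follows that
$$0\le\Psi_{\ell+1}\le\Psi_\ell-\tfrac18\gamma p\,(U_\ell^2+U_{\ell-1}^2)+\tfrac12\omega_\ell^2.\tag{13}$$
This also holds for an incomplete last round, with $x^{\ell+1}$ formed from the updates in the prefix.

**Distance to the signal.** Suppose round $\ell$ is complete. Let $A'$ be the active set at its end, and put $\Delta=x^\ell-\beta$, which is supported on $A'\cup S$. By (R1), we can choose one round-$\ell$ update for each coordinate of $A'\cup S$, taking a writing update for each coordinate of $A'$. Call this set $J$.

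For $i\in S\setminus A'$ we have $\Delta_i=-\beta_i$, and the chosen update has $|g_j|\le\lambda_\ell$. Thus
$$2\Phi_\ell=\Delta^\top\Sigma\Delta\le\|\Delta\|(U_\ell+\|\mathrm{err}_J\|)+\lambda_\ell\sum_{i\in S\setminus A'}|\beta_i|.$$
Note that $\kappa\|\Delta\|^2/4\le\Phi_\ell/2$. The first term is therefore at most $\Phi_\ell/2+(U_\ell+\|\mathrm{err}_J\|)^2/\kappa$. In the second term, the coordinates with $|\beta_i|>4\lambda_\ell/\kappa$ contribute at most $\kappa\|\Delta\|^2/4\le\Phi_\ell/2$. The others contribute at most $\lambda_\ell^2\chi_\ell$, where
$$\chi_\ell=\sum_{i\in S}\frac{|\beta_i|}{\lambda_\ell}\,\mathbf 1\Big\{\frac{|\beta_i|}{\lambda_\ell}\le\frac4\kappa\Big\},\qquad\sum_\ell\chi_\ell\le\frac{4s}{\kappa(1-\eta)}.$$
The last bound sums one geometric series for each $i$. By (11), $(U_\ell+\|\mathrm{err}_J\|)^2\le3(U_\ell^2+U_{\ell-1}^2+\omega_\ell^2)$. Hence
$$\Psi_\ell\le\frac4\kappa(U_\ell^2+U_{\ell-1}^2+\omega_\ell^2)+\lambda_\ell^2\chi_\ell.\tag{14}$$

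**Summation.** Put $c=\gamma p\kappa/32$. For complete rounds, (13) and (14) give
$$\Psi_{\ell+1}\le(1-c)\Psi_\ell+\lambda_\ell^2\chi_\ell+\omega_\ell^2.$$
Since $\eta^2\ge1-c/2$, the ratios $\psi_\ell=\Psi_\ell/\lambda_\ell^2$ satisfy
$$\psi_{\ell+1}\le(1-c/2)\psi_\ell+2\chi_\ell+2\omega_\ell^2/\lambda_\ell^2,\qquad\psi_0\le\rho s/2.$$
Therefore
$$\sum_\ell\psi_\ell\le N_0s,\qquad N_0=\frac2c\Big(\frac\rho2+\frac8{\kappa(1-\eta)}+2\Big).$$
The sum runs to $\bar\ell$, or to $\bar\ell+1$ if the last round is complete. Finally, (13) gives $U_\ell^2\le8(\Psi_\ell+\omega_\ell^2)/(\gamma p)$ for all $\ell\le\bar\ell$. So (12) holds with $N=8(N_0+1)/(\gamma p)$. ∎

### C.2 Concentration over All Reachable Schedules

Put $M=\lceil B(Ns+s+1)\rceil$. The constants $C_1,C_2,\dots$ below depend only on the quantities listed in Theorem 3. They do not depend on the constant $C$ in (6), which is chosen last. Condition (6) gives $\varepsilon^2\le\eta^T/C$, and so
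$$(T+1)\varepsilon^2\le\frac1{C(1-\eta)}.\tag{15}$$
We may therefore assume that $(T+1)\varepsilon^2$ is as small as needed.

For $j$ in round $\ell$ and $t\in W_u$ with $u\le\ell$, define
$$G_{jt}=\sum_{k=1}^mc_{jtk}\Big(Q_{k,i(j)}Q_{k,i(t)}-\frac{\Sigma_{i(j)i(t)}}m\Big),\qquad c_{jt}=\begin{cases}v_{jt},&u\ge\ell-1,\\ b_t-p_t\mathbf 1,&u\le\ell-2.\end{cases}$$
The weights satisfy $|c_{jtk}|\le1$ and $\frac1m\sum_kc_{jtk}^2\le\vartheta$. Here $\vartheta=1$ in the first case. In the second case $\vartheta=\theta$, because $p_t(1-p_t)\le\theta$.

**Lemma 6.** *There is an event of probability at least $1-e^{-s\Lambda}$, not depending on $\beta$, on which the following hold.*

*(a) For all coordinate sets $I$ with $|I|\le M$,*
$$\|(Q^\top Q-\Sigma)_{I,I}\|\le C_1\varepsilon,\qquad\|(Q^\top w)_I\|\le C_1\sigma\varepsilon.$$

*(b) Take any prefix, with $|A|\le Ns+1$, of an execution satisfying (R1) and (R2). For every set $J$ of at most $M$ of its round-$\ell$ updates and every $u\le\ell$,*
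$$\|G_{J,W_u}\|\le C_1\big(\sqrt{\vartheta(u+1)}\,\varepsilon+(u+1)\varepsilon^2\big).$$

*Proof.* We use the Hanson–Wright inequality [12]. If $X$ has independent centered entries of sub-Gaussian norm at most $K_0$, and $Y$ is a fixed matrix, then with probability at least $1-2e^{-x}$,
$$|X^\top YX-\mathbb EX^\top YX|\le C_2(\|Y\|_F\sqrt x+\|Y\|x).$$

**A fixed array.** Fix the weights $c_{jtk}$ and two lists of at most $M$ coordinates, each containing any coordinate at most $B$ times. For unit vectors $\phi,\phi'$,
$$\phi^\top G\phi'=\frac1m\sum_k(a_k^\top Y_ka_k-\operatorname{tr}Y_k),\qquad Y_k=\Sigma^{1/2}\Big(\sum_{j,t}\phi_j\phi'_tc_{jtk}\,e_{i(j)}e_{i(t)}^\top\Big)\Sigma^{1/2}.$$
By Cauchy–Schwarz, $\|Y_k\|_F^2\le\rho^2B^2\sum_{j,t}(\phi_j\phi'_tc_{jtk})^2$. The block-diagonal matrix with blocks $Y_k/m$ thus has Frobenius norm at most $\rho B\sqrt{\vartheta/m}$ and operator norm at most $\rho B/m$. Apply Hanson–Wright over two $\frac14$-nets of size at most $9^M$. This gives
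$$\|G\|\le C_3\big(\sqrt{\vartheta x/m}+x/m\big)\tag{16}$$
except with probability $2\cdot81^Me^{-x}$.

**Counting arrays.** The data affect the sequence of memory operations only through activations. The schedule up to the moment when update $j$ reads $\lambda$ is therefore a deterministic function of the set $Z$ of indices of earlier activating updates. This set has at most $M$ elements. By (R1), rounds $0,\dots,u+1$ contain at most $Bn(u+2)$ updates.

- If $u\ge\ell-1$, the weights and coordinate lists of $G_{J,W_u}$ are determined by $Z$, $J$ and $W_u$.
- If $u\le\ell-2$, then by (R2) the masks of $W_u$ are those seen by the first update of round $u+2$. They are determined by the part of $Z$ in rounds up to $u+1$. The block depends on $J$ only through its multiset of coordinates, up to the order of its rows.

In both cases the array is specified by three subsets of $\{1,\dots,Bn(u+2)\}$, each of size at most $M$. Since $Bs\le M=O(s)$, the array belongs to a list of at most $\exp(C_4s(u+1)\Lambda)$ arrays. This list depends on the scheduler, but not on the data or on $\beta$.

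Apply (16) to every listed array that satisfies the multiplicity and weight bounds, with $x=C_5s(u+1)\Lambda$. For large $C_5$, the failure probabilities summed over all arrays and all $u\ge0$ are at most $\frac12e^{-s\Lambda}$. This proves (b).

The first bound in (a) is (16) with all weights equal to one and a union bound over $I$. For the second, fix a unit vector $\phi$ supported on $I$. Then $\phi^\top Q^\top w$ is a centered quadratic form in $(a_k,\tilde w_k)_k$. Its matrix has Frobenius norm at most $\sigma\sqrt{\rho/m}$ and operator norm at most $\sigma\sqrt\rho/m$. The same net and union bounds apply. ∎

### C.3 Proof of Theorem 3

Work on the event of Lemma 6. We prove (12) for every prefix by induction on its length. It holds for the empty prefix, since $\Phi_0\le\rho s\lambda_0^2/2$.

Append one update, in round $\bar\ell$, to a prefix satisfying (12). The new prefix has $|A|\le Ns+1$, so Lemma 6(b) applies. The induction hypothesis also gives
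$$U_u\le\sqrt N R\eta^u\quad(u\le\bar\ell-1),\qquad\|x^{\ell-1}-\beta\|\le C_6\lambda_\ell\sqrt s\quad(\ell\le\bar\ell).\tag{17}$$

Let $j$ be in round $\ell\le\bar\ell$, put $i=i(j)$, and let $\bar v_{jt}\in[0,1]$ be the mean of the entries of $v_{jt}$. By (5) and (R2),
$$\begin{aligned}\mathrm{err}_j={}&[\Sigma(x^{\ell-1}-x^\ell)]_i+\sum_{t\in W_{\ell-1}\cup W_\ell}(\bar v_{jt}\Sigma_{i,i(t)}+G_{jt})\,\delta_t\\&+[(Q^\top Q-\Sigma)(x^{\ell-1}-\beta)]_i-q_i^\top w+\sum_{u\le\ell-2}\sum_{t\in W_u}G_{jt}\delta_t.\end{aligned}\tag{18}$$
Take Euclidean norms over a set $J$ as in Lemma 5. Such a set has at most $M$ elements, and $\|\delta_{W_u}\|=\gamma U_u$.

**First line of (18).** The first term contributes at most $B\rho\gamma U_{\ell-1}$. For $u\in\{\ell-1,\ell\}$, the matrix $(\bar v_{jt}\Sigma_{i(j)i(t)})$ on $J\times W_u$ is dominated entrywise in absolute value by a submatrix of $|\Sigma|$ with rows and columns repeated at most $B$ times. Its norm is therefore at most $B\rho$. By (15) and Lemma 6, $\|G_{J,W_u}\|\le1\le B\rho$ once $C$ is large. The first line thus contributes at most
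$$3B\rho\gamma(U_\ell+U_{\ell-1})=\frac p{16}(U_\ell+U_{\ell-1}).$$

**Second line of (18).** By Lemma 6, (17) and $\sum_u(u+1)\eta^u=(1-\eta)^{-2}$, this line contributes at most
$$\omega_\ell:=C_7(\varepsilon\lambda_\ell\sqrt s+\nu_*).$$
Since $\lambda_T\sqrt s=\nu$,
$$\sum_{\ell<T}\frac{\omega_\ell^2}{\lambda_\ell^2}\le2C_7^2\,s\Big(T\varepsilon^2+\frac{\nu_*^2}{\nu^2(1-\eta^2)}\Big)\le s,$$
by (6) and (15), once $C$ is large. So (11) holds, and Lemma 5 gives (12) for the new prefix. This completes the induction.

For the full execution, Lemma 5 now gives $|A|\le Ns$ and $\|x^T-\beta\|\le\sqrt{2N/\kappa}\,\nu$.

**The refit.** The vector $h=\hat\beta-x^T$ is supported on $A$. By Lemma 6(a) and (15), the eigenvalues of $Q^\top Q$ restricted to $A\cup S$ lie in $[\kappa/2,2\rho]$. The normal equations give
$$\frac\kappa2\|h\|^2\le\|Qh\|^2=h^\top Q^\top Q(\beta-x^T)+h^\top Q^\top w\le\|h\|\big(2\rho\|x^T-\beta\|+C_1\sigma\varepsilon\big).$$
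Hence $\|\hat\beta-\beta\|\le C_8\nu$. Taking $C\ge\max(N,C_8)$ finishes the proof. ∎

### C.4 Proof of Corollary 4

The event in Theorem 3 is uniform over signals. It therefore covers the data-dependent, $2s$-sparse signal $\beta-\beta^{(h-1)}$. Replacing $s$ by $2s$ multiplies $\varepsilon$ by at most $\sqrt2$ and does not increase the failure probability. Take a union bound over the $H$ schedulers.

Put $R_0=R$, and suppose $\|\beta^{(h-1)}-\beta\|\le R_{h-1}$. Run pass $h$ with radius $R_{h-1}$ and the largest $T$ allowed by (6), returning zero if there is none. In either case the error is $O(\nu_*)$ for that radius.

Keeping the $s$ largest entries at most doubles the distance to the $s$-sparse vector $\beta$. We may therefore take
$$R_h=C_9\big(\sigma\varepsilon+(\sqrt\theta\,\varepsilon+\varepsilon^2)R_{h-1}\big).$$
When $C_9(\varepsilon+\varepsilon^2)\le\frac12$, unrolling this recursion gives the claim. ∎
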